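\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{\bf The attainable limits of birth-and-death P\'olya urns\\ with adaptive removals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study P\'olya urns in which each step either adds an observation by the usual predictive rule or removes a uniformly chosen one. The choice between the two may depend on the whole past. For the Blackwell--MacQueen urn on a compact space, and for Ewens--Pitman partitions with concentration parameter $\lambda>0$, we determine all possible laws of the limiting frequencies when the sample size diverges. A law is attainable if and only if its Bayes factors $q_n$ against the urn without removals satisfy $\sum_n q_n/n^2<\infty$ almost surely under that law. Equivalently, it charges no polar set of the associated Fleming--Viot, Ethier--Kurtz or Petrov diffusion. Up to an initial randomisation, state-dependent addition probabilities larger than $1/2$ suffice. Two phase transitions follow. An urn with nonatomic parameter measure can be steered to another Dirichlet process exactly when the relative entropy of the parameter measures is below one. An Ewens urn can grow with a bounded number of blocks exactly when $\lambda<1$.
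\end{abstract}

\section{Introduction and outline of the results}

In the urn scheme of Blackwell and MacQueen (1973), a sample $x_1,\dots,x_n$ is extended by a draw from
\begin{equation}\label{BM}
\frac{\lambda P_0+\sum_{i=1}^n\delta_{x_i}}{\lambda+n},
\end{equation}
where $\lambda>0$ and $P_0$ is a probability measure. The empirical measure converges almost surely to a Dirichlet process with parameter measure $\lambda P_0$. If $P_0$ is nonatomic, the ties form a partition distributed by the sampling formula of Ewens (1972). Its number of blocks grows as $\lambda\log n$, and different parameter measures give mutually singular limits (Korwar and Hollander, 1973).

De Blasi, Ruggiero and Walker (2015) asked what becomes of this long run behaviour when infinitely many observations are removed. Their birth-and-death P\'olya urn adds an observation from \eqref{BM} with a state-dependent probability $b$, and otherwise deletes a uniformly chosen one. They took $b=\beta(\lambda+n)/(\beta\lambda+n)$. For $\beta\ge1/2$ they found that the allelic counts have the same Poisson limits as without removals. Giordano, De Blasi and Ruggiero (2020) treated the two-parameter urn of Pitman (1995). Uniform removals also occur in birth-and-death processes with immigration (Karlin and McGregor, 1967), in time-varying mixture models (Caron, Davy and Doucet, 2007), in urns with a prescribed sequence of removals (Kammerer, Kortchemski and S\'enizergues, 2025), and in up-down chains (Fulman, 2009; Petrov, 2009; F\'eray and Rivera-Lopez, 2025).

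In these models the decision to remove ignores the composition of the sample. By exchangeability, an urn of type \eqref{BM} started empty then has its usual law given its current size. This fails as soon as the decision looks at the composition, even though the removed item is still chosen uniformly. Here we allow every such rule, and we find all the limits that can arise. We treat the urn \eqref{BM} on a compact space and the two-parameter partitions with $\lambda>0$.

Write $\Pi$ for the law of the limiting frequencies without removals. Call a law $Q$ \emph{attainable} if, under some rule, the sample size diverges and the frequencies converge almost surely to a limit with law $Q$. Regard $Q$ and $\Pi$ as priors, and let $q_n$ be the Bayes factor of $Q$ against $\Pi$ for an ordinary sample $S_n$ of size $n$. Our main result (Theorems \ref{main} and \ref{polar}) is that the following are equivalent:
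\begin{itemize}
\item $Q$ is attainable;
\item the Bayes factors exist and, almost surely under the prior $Q$,
\begin{equation}\label{series}
\sum_{n\ge1}\frac{q_n(S_n)}{n^2}<\infty;
\end{equation}
\item $Q$ gives no mass to any set that the stationary Fleming--Viot diffusion (for partitions, the Ethier--Kurtz or Petrov diffusion) almost surely never visits.
\end{itemize}
Thus the almost sure properties of the Dirichlet process that survive every removal rule are precisely those that hold at all times along the diffusion. Moreover, every attainable law is a countable mixture of limits of birth-and-death P\'olya urns with $b>1/2$ in every state. The rules of De Blasi, Ruggiero and Walker with $\beta\ge1/2$ lie in this same class.

The criterion gives explicit thresholds. If $P_0$ is nonatomic, the Dirichlet process with parameter $aP_0$ is attainable if and only if
\begin{equation}\label{rate}
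I(a):=a\log(a/\lambda)-a+\lambda<1.
\end{equation}
For $\lambda=1$ this is the range $0<a<e$. The same function governs the number $K$ of blocks in the urn when it holds $N$ items. Under any rule with $N\to\infty$, a limit $a$ of $K/\log N$ has $I(a)\le1$, and every $a\ge0$ with $I(a)<1$ occurs. We do not decide the case $I(a)=1$ of this last statement. The number of blocks can stay bounded if and only if $\lambda<1$.

Several ideas come from elsewhere. The commutation relation between additions and removals is that of Fulman (2009) and Petrov (2009). Prescribing a terminal law through occupation measures belongs to the theory of Skorokhod embedding (Rost, 1971; Baxter and Chacon, 1976; Lov\'asz and Winkler, 1995). There one stops a given Markov process, whereas here the urn never stops and its limit is never observed. The killing argument in Lemma \ref{kill} is suggested by the semilinear heat equation with measure data (Baras and Pierre, 1984). The decomposition in the proof of Theorem \ref{main} parallels that of smooth measures into Kato class measures (Albeverio and Ma, 1992). The value $\lambda=1$ is the threshold found by Schmuland (1991) for the Ethier--Kurtz diffusion to reach states with finitely many alleles.

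Section \ref{sec2} sets up the models and decides when the frequencies converge. Section \ref{sec3} characterises the attainable laws, and Section \ref{sec4} derives the thresholds. Section \ref{sec5} makes the connection with diffusions. Three technical arguments are deferred to the Appendix.

\section{Removal rules and their clock}\label{sec2}

Fix $\lambda>0$. We treat two models at once. In each, $E_n$ is the set of samples of size $n$, $\Omega$ is a compact space of frequencies, and $\hat x\in\Omega$ denotes the frequencies of a nonempty sample $x$.

\medskip\noindent
\emph{Model I (observations).} The space $\X$ is compact metric with at least two points, and $P_0$ has full support. The set $E_n$ consists of multisets of $n$ points, and additions follow \eqref{BM}. The space $\Omega$ consists of the probability measures on $\X$, with the weak topology. Here $\hat x$ is the empirical measure and $\Pi$ is the law of the Dirichlet process with parameter $\lambda P_0$.

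\medskip\noindent
\emph{Model II (allelic partitions).} Let $0\le\sigma<1$. The set $E_n$ consists of the partitions of the integer $n$, and $K(x)$ is the number of blocks. A new item joins a given block of size $i$ with weight $i-\sigma$, and starts a new block with weight $\lambda+\sigma K(x)$. We take $\Omega=\{p_1\ge p_2\ge\dots\ge0:\sum p_i\le1\}$, with the product topology. Here $\hat x$ lists the relative block sizes and $\Pi$ is the Poisson--Dirichlet law $\mathrm{PD}(\sigma,\lambda)$.

\medskip
A \emph{rule} is an adapted process $(X_h)_{h\ge0}$ in $E=\bigcup_nE_n$, started empty, together with an adapted sequence of decisions to add or to remove. Given the past, $X_{h+1}$ results from $X_h$ by an addition or by the removal of a uniform item, as decided at time $h$. The filtration may contain extra randomness, and the decision at the empty state is to add. A \emph{Markov rule} adds with probability $b(X_h)$, for a Borel function $b$. We write $N_h$ for the size of $X_h$.

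For a law $Q$ on $\Omega$, let $\P_Q$ govern $\omega\sim Q$ together with the growing sample $S_0,S_1,\dots$ from $\omega$. In Model II this is the paintbox sample of Kingman (1978). Let $Q_n$ be the law of $S_n$, and write $\pi_n$ for $Q_n$ when $Q=\Pi$. Under $\P_\Pi$ the sequence $(S_n)$ is the urn without removals. Under every $\P_Q$, given $S_n,S_{n+1},\dots$, the sample $S_{n-1}$ results from $S_n$ by a uniform removal.

Let $U\varphi(x)$ and $D\varphi(x)$ be the expected values of $\varphi$ after an addition to $x$ and after a removal from $x$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi_n)$. By the previous paragraph, $U$ and $D$ are adjoint. Hence an addition turns a density $\rho$ into $D\rho$, and a removal turns it into $U\rho$. Under any rule, $X_h$ therefore has a density bounded by $2^h$ with respect to $\sum_n\pi_n$. In particular, identities that hold almost everywhere may be applied along the urn.

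For $\varphi$ on $E_k$ and $n\ge k$, set
\[
\varphi^{(n)}=D^{n-k}\varphi,\qquad B\varphi(\omega)=\E[\varphi(S_k)\mid\omega].
\]
Thus $\varphi^{(n)}$ averages $\varphi$ over the subsamples of size $k$. We use the following standard facts.
\begin{itemize}
\item If $Q_k(|\varphi|)<\infty$, then $\varphi^{(n)}(S_n)\to B\varphi(\omega)$ almost surely and in $L^1(\P_Q)$. By truncation, $\liminf_n\varphi^{(n)}(S_n)\ge B\varphi(\omega)$ almost surely for every $\varphi\ge0$.
\item Comparing sampling with and without replacement gives $|\varphi^{(n)}(x)-B\varphi(\hat x)|\le k^2\|\varphi\|_\infty/n$.
\item The \emph{polynomials} $B\varphi$, with $\varphi$ continuous on some $E_k$, are dense in $C(\Omega)$. The law $\Pi$ has full support.
\end{itemize}

Finally, put
\[
c_n=\frac{n(n+\lambda-1)}2,\qquad t_n=\sum_{k>n}\frac1{c_k}\sim\frac2n .
\]
On functions on $E_n$, $n\ge1$, define $T=DU$ and $A=c_n(T-\mathrm{Id})$. Set $A=0$ on $E_0$. The operator $T$ is Markov and self-adjoint.

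\begin{lemma}\label{ops}
\begin{enumerate}[(a)]
\item On functions on $E_n$ we have $UD=\mathrm{Id}+A/c_{n+1}$. The operator $A$ commutes with $U$ and $D$.
\item For bounded $\varphi$ on $E_k$, the limit $\tilde\varphi=\lim_m U^{m-n}\varphi^{(m)}$ exists uniformly on each $E_n$, and $\tilde\varphi(S_n)=\E_\Pi[B\varphi(\omega)\mid S_n]$. On $E_n$,
\[
U\tilde\varphi=\tilde\varphi,\qquad A\tilde\varphi=\widetilde{A\varphi},\qquad D\tilde\varphi=\tilde\varphi+A\tilde\varphi/c_n\quad(n\ge1),
\]
and $|\tilde\varphi-\varphi^{(n)}|\le t_n\|A\varphi\|_\infty$ for $n\ge k$.
\item If $f\in L^2(\pi_m)$ and $f_n=U^{m-n}f$, then $\sum_{n=1}^m\|Af_n\|^2/c_n=-\langle f,Af\rangle$.
\item Let $\varphi\ge0$ on $E_k$ satisfy $B\varphi\le\varepsilon$, $\Pi$-a.e. If $n\ge k$ and $c_kt_n\le1/2$, then $\varphi^{(n)}\le2\varepsilon$, $\pi_n$-a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add an item to $x\in E_n$ and then remove one. With probability $1/(n+1)$ the new item is removed and $x$ is restored. Otherwise a uniform old item $i$ is removed. The new item was placed with weights of total $\lambda+n$. These are the weights it would have had if $i$ had been removed first, plus one unit on an outcome that restores $x$. This is clear except in Model II with $i$ a singleton. In that case the new item ends up alone with weight
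\[
(1-\sigma)+(\lambda+\sigma K)=1+\big(\lambda+\sigma(K-1)\big),
\]
as claimed. So $UD$ is a convex combination of $\mathrm{Id}$ and $T$, in which $T$ has weight
\[
\frac n{n+1}\cdot\frac{\lambda+n-1}{\lambda+n}=\frac{c_n}{c_{n+1}}.
\]
Then $AD=c_{n+1}D(UD-\mathrm{Id})=DA$ and $UA=c_{n+1}(UD-\mathrm{Id})U=AU$.

(b) By (a), for $m\ge k$,
\begin{equation}\label{upstep}
U\varphi^{(m+1)}=\varphi^{(m)}+(A\varphi)^{(m)}/c_{m+1}.
\end{equation}
This gives the convergence and the error bound. Since $U^{m-n}\varphi^{(m)}(S_n)=\E_\Pi[\varphi^{(m)}(S_m)\mid S_n]$, the limit is the stated conditional expectation. The first two identities pass to the limit, and the third is $D\tilde\varphi=DU\tilde\varphi$.

(c) Let $e_n=-\langle f_n,Af_n\rangle$. Then $e_0=0$ and
\[
e_{n-1}=-\langle Uf_n,UAf_n\rangle=-\langle Tf_n,Af_n\rangle=e_n-\|Af_n\|^2/c_n.
\]

(d) Since $A\varphi\ge-c_k\varphi$, iterating \eqref{upstep} gives $U^{m-n}\varphi^{(m)}\ge(1-c_kt_n)\varphi^{(n)}$. At $S_n$, the left side converges in $L^1$ to $\E_\Pi[B\varphi(\omega)\mid S_n]\le\varepsilon$.
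\end{proof}

Define the \emph{clock} of a rule by
\[
\tau_h=\sum_{j<h}\frac{\ind\{\text{the decision at time $j$ is to remove}\}}{c_{N_j}},
\]
where additions contribute zero. By Lemma \ref{ops}(b), for every bounded $\varphi$,
\begin{equation}\label{mart}
M_h^\varphi=\tilde\varphi(X_h)-\sum_{j<h}\widetilde{A\varphi}(X_j)\,(\tau_{j+1}-\tau_j)
\end{equation}
is a martingale with bounded increments.

\begin{theorem}\label{clock}
Under any rule the following hold almost surely.
\begin{enumerate}[(i)]
\item If $\tau_\infty<\infty$, then $N_h\to\infty$ and $\hat X_h$ converges in $\Omega$.
\item If $\tau_\infty=\infty$ and $N_h\to\infty$, then every point of $\Omega$ is a limit point of $(\hat X_h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A martingale with bounded increments almost surely either converges or oscillates between $-\infty$ and $+\infty$. Also, $\tilde\varphi(X_h)-B\varphi(\hat X_h)\to0$ whenever $N_h\to\infty$.

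If $\tau_\infty<\infty$, there are finitely many removals at each size, so $N_h\to\infty$. On this event $M^\varphi$ is bounded, hence convergent, and the sum in \eqref{mart} converges absolutely. Therefore $B\varphi(\hat X_h)$ converges. Applying this to a countable dense set of polynomials proves (i).

For continuous $\psi$ on $E_k$, let $\psi_j=U^{k-j}\psi$ and $\varphi=-\sum_{j=1}^k\psi_j^{(k)}/c_j$. As $A\psi_j=c_j(D\psi_{j-1}-\psi_j)$, we get $A\varphi=\psi-\pi_k(\psi)$. Since $M^\varphi$ cannot tend to $+\infty$, on the event in (ii) we have
\[
\limsup_h B\psi(\hat X_h)\ge\pi_k(\psi)=\Pi(B\psi).
\]
By density, $\limsup_hG(\hat X_h)\ge\Pi(G)$ holds simultaneously for all $G\in C(\Omega)$. Take a nonzero $G\ge0$ supported in a given open set, and recall that $\Pi$ has full support.
\end{proof}

\section{Attainable limits}\label{sec3}

Recall that $Q$ is attainable if, under some rule, almost surely $N_h\to\infty$ and $\hat X_h$ converges to a limit $\hat X_\infty$ with law $Q$. When $Q_n\ll\pi_n$, we let $q_n\ge0$ be a Borel version of the density.

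\begin{theorem}\label{main}
In Models I and II, the following are equivalent for a law $Q$ on $\Omega$:
\begin{enumerate}[(i)]
\item $Q$ is attainable;
\item $Q$ is a finite or countable mixture of laws attained by Markov rules with $b(x)>1/2$ for all $x$;
\item $Q_n\ll\pi_n$ for all $n$, and $\sum_nq_n(S_n)/n^2<\infty$, $\P_Q$-almost surely.
\end{enumerate}
\end{theorem}

The proof uses two potentials, defined whenever $Q_n\ll\pi_n$ for all $n$. The first lives on $\Omega$ and the second on $E$:
\[
V_n=\sum_{k>n}\frac{Bq_k}{c_k},\qquad\qquad W_n=\sum_{k=1}^n\frac{q_k^{(n)}}{c_k}\quad\text{on }E_n .
\]
Consistency of the laws $Q_n$ gives $Uq_k=q_{k-1}$, and $q_0=1$. Hence
\begin{equation}\label{Aq}
Aq_k=c_k(Dq_{k-1}-q_k),\qquad AW_n=1-q_n.
\end{equation}
We also have $W_{n+1}=DW_n+q_{n+1}/c_{n+1}$. Lemma \ref{ops}(a) and \eqref{Aq} then give $UW_{n+1}=W_n+1/c_{n+1}$. So the nonnegative function $\Psi=W_n+t_n$ on $E_n$ satisfies
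\begin{equation}\label{Psi}
U\Psi=\Psi,\qquad D\Psi=\Psi+\frac{1-q_n}{c_n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the condition
\begin{equation}\label{V}
Q_n\ll\pi_n\text{ for all }n,\quad\text{and}\quad V_0<\infty\quad Q\text{-a.e.}
\end{equation}
Since $V_0(\omega)$ is the conditional mean of $\sum_kq_k(S_k)/c_k$ given $\omega$, condition \eqref{V} implies (iii). The converse is Lemma \ref{kill} in the Appendix. Statement (ii) implies (i), because the rule can be selected at random at time zero. It remains to show that (i) implies \eqref{V} and that \eqref{V} implies (ii).

\medskip\noindent
\emph{Necessity of \eqref{V}.} Take a rule attaining $Q$. By Theorem \ref{clock}, $\tau_\infty<\infty$ almost surely. For $L>0$, define the truncated rule that follows the given one until a removal would take the clock above $L$, and only adds from then on. Let $Q^L$ be its limit law. The two rules agree on $\{\tau_\infty\le L\}$, so $Q^L\to Q$ in total variation.

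We now work under the truncated rule. For fixed $h$ and $k$, the map $\varphi\mapsto\E\tilde\varphi(X_h)$ is a probability measure on $E_k$. It is absolutely continuous with respect to $\pi_k$, because $\pi_n(\tilde\varphi)=\pi_k(\varphi)$. By \eqref{mart},
\[
|\E\tilde\varphi(X_{h+1})-\E\tilde\varphi(X_h)|\le2c_k\|\varphi\|_\infty\,\E(\tau_{h+1}-\tau_h).
\]
These measures therefore converge in total variation. Continuous $\varphi$ identify the limit as $Q^L_k$. Hence $Q_k^L\ll\pi_k$, and so $Q_k\ll\pi_k$.

Form $\Psi$ from the densities $q_k$ of $Q$. By \eqref{Psi}, $\E\Psi(X_h)\le t_0+\E\tau_h$. For fixed $m$ and $R$,
\[
\Psi(X_h)\ge\ind\{N_h\ge m\}\sum_{k=1}^m\frac{(q_k\wedge R)^{(N_h)}(X_h)}{c_k}.
\]
By Lemma \ref{ops}(b) and the convergence just proved, the mean of the right side tends to $\sum_{k\le m}Q_k^L(q_k\wedge R)/c_k$. Letting $m,R\to\infty$ gives
\begin{equation}\label{cost}
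Q^L(V_0)\le t_0+\E\tau_\infty\le t_0+L.
\end{equation}
Thus, under the original rule, $V_0(\hat X_\infty)<\infty$ almost surely on each event $\{\tau_\infty\le L\}$. This proves \eqref{V}.

\medskip\noindent
\emph{Reduction to uniform tails.} Assume \eqref{V}. By Egorov's theorem, $Q$ is a countable mixture of its conditional laws on sets where $V_0$ is bounded and $V_n\to0$ uniformly. Conditioning on a set of probability $p$ multiplies each $q_k$ by at most $1/p$. It therefore suffices to construct a Markov rule when $V_n\le\varepsilon_n$, $Q$-a.e., for constants $0<\varepsilon_n<\infty$ tending to zero. By Lemma \ref{maxp} in the Appendix, these bounds also hold $\Pi$-a.e.

\medskip\noindent
\emph{Construction of the rule.} Choose $0=n_0<n_1<\cdots$ with $\sum_j\varepsilon_{n_j}<\infty$. For $j\ge1$ define, on $E_{n_j}$,
\[
g_j=2\varepsilon_{n_{j-1}}-\sum_{k=n_{j-1}+1}^{n_j}\frac{q_k^{(n_j)}}{c_k},\qquad
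\Delta_j=Ag_j=q_{n_j}-q_{n_{j-1}}^{(n_j)} .
\]
Take $\ell_1<\ell_2<\cdots$ with $\ell_j\ge n_j$ and $c_{n_j}t_{\ell_j}\le1/2$. A further growth condition is imposed in \eqref{growth}. Lemma \ref{ops}(d) gives $0\le g_j^{(n)}\le2\varepsilon_{n_{j-1}}$ for $n\ge\ell_j$. Put $s_j(n)=1-t_n/t_{\ell_j}$, and define on $E_n$
\[
d_n=\sum_{j:\ell_j<n}\frac{g_j^{(n)}}{t_{\ell_j}},\qquad
\rho_n=1+\sum_{j:\ell_j<n}s_j(n)\Delta_j^{(n)},\qquad
u_n=\rho_n+Ud_{n+1}.
\]
The functions $u_n$ and $d_n$ will be the densities of the expected numbers of additions and removals made at size $n$.

We have $s_j(\ell_j)=0$ and $s_j(n)-s_j(n-1)=1/(c_nt_{\ell_j})$. Hence $Td_n-d_n=\rho_n-D\rho_{n-1}$. This gives the balance equations
\begin{equation}\label{balance}
u_0=1+Ud_1,\qquad u_n+d_n=Du_{n-1}+Ud_{n+1}\quad(n\ge1).
\end{equation}
Next apply \eqref{upstep} to the terms of $d_{n+1}$ with $\ell_j<n$, and drop the nonnegative term with $\ell_j=n$, if there is one. This gives
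\begin{equation}\label{excess}
u_n-d_n\ge1+\sum_{j:\ell_j<n}s_j(n+1)\Delta_j^{(n)}\ge\kappa_n:=\min\{1,\,t_{n+1}/t_{\ell_1}\}.
\end{equation}
The second inequality is a summation by parts: $s_j(n+1)$ decreases in $j$, each $q_k$ is nonnegative, and $q_0=1$. We define
\[
b=\frac{u_n}{u_n+d_n}>\frac12\quad\text{on }E_n,
\]
with $b=1$ on the null set where one of the preceding relations fails.

\medskip\noindent
\emph{The occupation measure.} By \eqref{balance} and induction on $h$, the expected occupation measure of this rule up to time $h$ has density at most $u_n+d_n$. So its total occupation density is $(1-\zeta)(u_n+d_n)$ for some $\zeta:E\to[0,1]$. Each size is visited finitely often, so $N_h\to\infty$. We show that $\zeta=0$.

Along any path, the additions at size $n$ outnumber the removals at size $n+1$ by exactly one. Also $\pi_n(u_n)-\pi_{n+1}(d_{n+1})=\pi_n(\rho_n)=1$. Subtracting, and using \eqref{excess}, the numbers $w_n=\pi_n(\zeta d_n)$ satisfy
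\begin{equation}\label{w}
w_{n+1}=\pi_n(\zeta u_n)\ge w_n+\kappa_n\pi_n(\zeta).
\end{equation}
For $n\le\ell_{j+1}$ we have $d_n\le R_j:=2\sum_{i\le j}\varepsilon_{n_{i-1}}/t_{\ell_i}$. For such $n$, it follows that $w_n\le R_j$ and $w_{n+1}\ge(1+\kappa_n/R_j)w_n$. The constant $R_j$ does not depend on $\ell_{j+1}$, and $\sum_n\kappa_n=\infty$. We may therefore choose the $\ell_j$ successively so that
\begin{equation}\label{growth}
\prod_{\ell_j\le n<\ell_{j+1}}(1+\kappa_n/R_j)\ge jR_j .
\end{equation}
Then $w_{\ell_j}\le1/j$. As $(w_n)$ is nonnegative and nondecreasing, it vanishes identically. Now \eqref{w} gives $\zeta=0$ almost everywhere.

\medskip\noindent
\emph{The limit law.} We have
\[
\E\tau_\infty=\sum_{n\ge1}\pi_n(d_n)/c_n=\sum_j\pi_{n_j}(g_j)<\infty.
\]
So $\hat X_\infty$ exists by Theorem \ref{clock}. Let $\varphi$ be continuous on $E_k$. For $n>\ell_j$, self-adjointness of $A$ and $U\tilde\varphi=\tilde\varphi$ give
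\[
\langle g_j^{(n)},A\tilde\varphi\rangle=\langle\Delta_j^{(n)},\tilde\varphi\rangle=Q_{n_j}(\tilde\varphi)-Q_{n_{j-1}}(\tilde\varphi).
\]
Taking expectations in \eqref{mart} and letting $h\to\infty$, we obtain
\[
\E B\varphi(\hat X_\infty)=Q_0(\tilde\varphi)+\sum_{n\ge1}\frac{\langle d_n,A\tilde\varphi\rangle}{c_n}
=\lim_jQ_{n_j}(\tilde\varphi)=Q_k(\varphi)=Q(B\varphi).
\]
The sums converge absolutely because $\E\tau_\infty<\infty$. The third equality uses Lemma \ref{ops}(b) and $Q_n(\varphi^{(n)})=Q_k(\varphi)$. Hence $\hat X_\infty$ has law $Q$.
\end{proof}

The proof also bounds the amount of removal that a given limit requires. If $\E\tau_\infty<\infty$, no truncation is needed in \eqref{cost}. Since $Q(V_0)=\sum_n\|q_n\|^2/c_n$, every rule attaining $Q$ satisfies
\[
\E\tau_\infty\ge\sum_{n\ge1}\frac{\|q_n-1\|^2}{c_n}.
\]
The next corollary collects two consequences that are convenient in applications.

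\begin{corollary}\label{cor}
\begin{enumerate}[(a)]
\item Let $\Gamma\subset\Omega$ be Borel. Suppose that under some rule, with positive probability, $N_h\to\infty$ and $\hat X_h$ converges to a point of $\Gamma$. Then this happens almost surely under some Markov rule with $b>1/2$.
\item If there are sets $F_n\subset E_n$ with $\liminf_nQ_n(F_n)>0$ and $\pi_n(F_n)=O(1/n)$, then $Q$ is not attainable.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem \ref{clock}, the clock is finite on the event in question. So some truncated rule has $Q^L(\Gamma)>0$. The law $Q^L$ satisfies \eqref{V}, and hence so does $Q^L(\cdot\mid\Gamma)$. Take a component of the latter in Theorem \ref{main}(ii).

(b) Suppose that Theorem \ref{main}(iii) holds. We have $Q_n(F_n\cap\{q_n<\delta n\})\le\delta n\,\pi_n(F_n)$. So there are $\delta,p>0$ with $Q_n(q_n\ge\delta n)\ge2p$ for all large $n$. Let $\Sigma$ be the sum in \eqref{series}, and choose $R$ with $\P_Q(\Sigma>R)\le p$. For all large $n$, the $n$th term then contributes at least $p\delta/n$ to $\E_Q[\Sigma;\Sigma\le R]$. This is impossible, since that expectation is at most $R$.
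\end{proof}

\section{Dirichlet limits and the number of blocks}\label{sec4}

For finite measures $\alpha'$ and $\alpha$ on $\X$, define the relative entropy
\[
H(\alpha'\mid\alpha)=\int\log\frac{d\alpha'}{d\alpha}\,d\alpha'-\alpha'(\X)+\alpha(\X),
\]
with $H=\infty$ unless $\alpha'\ll\alpha$. Note that $H(aP_0\mid\lambda P_0)=I(a)$. We write $a_{(n)}=a(a+1)\cdots(a+n-1)$.

\begin{theorem}\label{dirichlet}
In Model I let $P_0$ be nonatomic, and let $\alpha'$ be a finite nonzero measure on $\X$. The law of the Dirichlet process with parameter $\alpha'$ is attainable if and only if $H(\alpha'\mid\lambda P_0)<1$.
\end{theorem}

\begin{proof}
The condition $Q_1\ll\pi_1$ means $\alpha'\ll P_0$, so we assume it. Let $f=d\alpha'/d(\lambda P_0)$ and $a=\alpha'(\X)$, and abbreviate the entropy to $H$. Comparing the two urn schemes gives
\[
q_n(S_n)=\frac{\lambda_{(n)}}{a_{(n)}}\prod_{\xi}f(\xi),
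\]
where $\xi$ runs over the distinct values in $S_n$. Under $\P_Q$ the $n$th draw is new with probability $a/(a+n-1)$, independently over $n$. The new values are independent with law $\alpha'/a$.

Let $y_1=0$ and $y_n-y_{n-1}=a^{-1}\log(1+a/(n-1))$, so that $y_n=\log n+O(1)$. Take a Poisson process of rate $a$ with independent marks of law $\alpha'/a$. For $n\ge2$, we may declare the $n$th draw new if $(y_{n-1},y_n]$ contains a point, and use the first mark there as its value. Almost surely only finitely many of these intervals contain two points. Hence, almost surely,
\[
\log q_n(S_n)=\log n+Z(y_n)+O(1),
\]
where $Z(y)$ is the sum of $\log f$ over the marks up to time $y$, minus $(a+1-\lambda)y$. The negative part of $\log f$ is $\alpha'$-integrable, and $\E Z(1)=H-1$.

The series \eqref{series} converges if and only if $\sum_ne^{Z(y_n)}/n$ does. The strong law gives convergence for $H<1$ and divergence for $H>1$. If $H=1$, the centred random walk $(Z(j))$ is recurrent, so $Z(j)\ge-1$ for infinitely many integers $j$. By the conditional Borel--Cantelli lemma, infinitely many of these $j$ have no Poisson point in $[j,j+1]$. Since $\sum_{n:\,y_n\in[j,j+1)}1/n\to1$, the series diverges.
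\end{proof}

Attainable limits can thus be singular with respect to $\Pi$. Quantities that are random under $\Pi$ can even be made deterministic. For $0<\sigma<1$, a \emph{Poisson--Kingman law of index $\sigma$} is a mixture, over $s\in(0,\infty)$, of the laws obtained by conditioning $\mathrm{PD}(\sigma,\lambda)$ on $\lim_nK(S_n)/n^\sigma=s$; see Gnedin and Pitman (2006).

\begin{proposition}
\begin{enumerate}[(a)]
\item In Model I with $d+1$ colours, let $p$ be an interior point of the simplex. Then $\delta_p$ is attainable if and only if $d=1$.
\item In Model II with $\sigma>0$, every Poisson--Kingman law of index $\sigma$ is attainable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Stirling's formula, $\pi_n(x)$ has order $n^{-d}$ uniformly for $\hat x$ near $p$, and $Q_n(x)=O(n^{-d/2})$. For $d=1$ this gives $q_n(S_n)=O(\sqrt n)$ almost surely. For $d\ge2$, apply Corollary \ref{cor}(b) to $F_n=\{|\hat x-p|\le n^{-1/2}\}$.

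(b) Given $K(S_n)$, the sample $S_n$ has the same law under $\P_Q$ and $\P_\Pi$. Hence $q_n(x)\le1/\pi_n(K=K(x))$. The local limit theorem for the number of blocks (Pitman, 2006, Section 3.3) states that $n^\sigma\pi_n(K=k_n)$ has a positive limit whenever $k_n/n^\sigma\to s\in(0,\infty)$. So $q_n(S_n)=O(n^\sigma)$, $\P_Q$-almost surely.
\end{proof}

We turn to the number of blocks $K_h=K(X_h)$ in the urn itself. The next result does not assume that the frequencies converge. We extend \eqref{rate} by $I(0)=\lambda$ and $I(\infty)=\infty$.

\begin{theorem}\label{blocks}
Consider Model II with $\sigma=0$.
\begin{enumerate}[(i)]
\item Under any rule, almost surely, if $N_h\to\infty$ and $K_h/\log N_h$ has a limit $\kappa\in[0,\infty]$, then $I(\kappa)\le1$.
\item If $a\ge0$ and $I(a)<1$, there is a rule under which $N_h\to\infty$ and $K_h/\log N_h\to a$ almost surely.
\item If $\lambda\ge1$, then under any rule $\sup_hK_h=\infty$ almost surely on $\{N_h\to\infty\}$. If $\lambda<1$, the rule that adds when $K_h\le1$ and removes otherwise has $K_h\le2$ for all $h$, and $N_h\to\infty$ almost surely.
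\end{enumerate}
\end{theorem}

\begin{proof}
(i) For rational $a>0$ put $z=a/\lambda$, and form $\Psi$ from $Q=\mathrm{PD}(0,a)$. Here
\begin{equation}\label{qE}
q_n(x)=z^{K(x)}\lambda_{(n)}/a_{(n)}\asymp z^{K(x)}n^{\lambda-a}.
\end{equation}
Start $\Psi(X_h)$ at any fixed time and stop it when $q_{N_h}(X_h)<1$. By \eqref{Psi}, this is a nonnegative supermartingale. So, almost surely and for all rational $a$, the sequence $\Psi(X_h)$ is bounded if $q_{N_h}(X_h)\ge1$ eventually.

Suppose that $I(\kappa)>1$. Since $I(\kappa)=\sup_{a>0}\{\kappa\log(a/\lambda)+\lambda-a\}$, there are a rational $a$ and a $\delta\in(0,1)$ with
\[
\min\{\kappa\log z,\,(1-\delta)\kappa\log z\}+\lambda-a>1.
\]
Then $q_{N_h}(X_h)\to\infty$. On the other hand, a uniform subsample of size $k\ge(1-\delta)n$ from $x\in E_n$ has a mean number of blocks between $(1-\delta)K(x)$ and $K(x)$. Apply Jensen's inequality to $q_k^{(n)}(x)$ and sum over these $k$. For a constant $C>0$, this gives
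\[
\Psi(x)\ge C\,n^{\lambda-a-1}\min\{z^{K(x)},z^{(1-\delta)K(x)}\}.
\]
Hence $\Psi(X_h)\to\infty$, a contradiction.

(ii) For $a>0$ this is Proposition \ref{steer} in the Appendix. For $a=0$ it follows from (iii).

(iii) Let $\lambda\ge1$, and suppose that $N_h\to\infty$ with $K_h$ bounded has positive probability. On this event the limit points of $\hat X_h$ lie in a proper closed set $\{p_1+\dots+p_k=1\}$. By Theorem \ref{clock}, $\hat X_h$ converges. Corollary \ref{cor}(a) then gives $j\ge1$, $\eta>0$ and an attainable $Q$ under which there are exactly $j$ positive frequencies, all larger than $2\eta$ and summing to one.

Let $F_n$ consist of the partitions of $n$ into $j$ blocks, each of size at least $\eta n$. Then $Q_n(F_n)\to1$, while the Ewens sampling formula gives
\[
\pi_n(F_n)\le n^{j-1}\,\frac{n!}{\lambda_{(n)}}\Big(\frac\lambda{\eta n}\Big)^j=O(n^{-\lambda}).
\]
This contradicts Corollary \ref{cor}(b).

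Now let $\lambda<1$, and observe the size under the stated rule at the times when $K_h=1$. From $n$ it moves to $n+1$ with probability $n/(\lambda+n)$. Otherwise a singleton appears, and items are removed in uniform order until one block is left. The new size is then $\max\{J,1\}$, with $J$ uniform on $\{0,\dots,n\}$. For $0<\gamma<1-\lambda$, the mean increment of $n^{-\gamma}$ is
\[
\gamma\,n^{-\gamma-1}\Big(\frac\lambda{1-\gamma}-1+o(1)\Big),
\]
which is negative for large $n$. This irreducible chain thus has a positive function that tends to zero and is superharmonic outside a finite set. It is therefore transient, and $N_h\to\infty$.
\end{proof}

\section{Connection with polar sets of diffusions}\label{sec5}

Define an operator on polynomials by $\mathcal L(B\varphi)=B(A\varphi)$. In Model I this is the generator of the Fleming--Viot process with parent-independent mutation (Ethier and Kurtz, 1993). In Model II it is, up to a constant factor, the generator of the diffusion of Ethier and Kurtz (1981) for $\sigma=0$, and of Petrov (2009) for $\sigma>0$. In each case the closure of $\mathcal L$ generates a Feller semigroup on $C(\Omega)$ that is reversible with respect to $\Pi$.

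The Dirichlet form $(\mathcal E,\mathcal F)$ of this semigroup is the closure of $\mathcal E(v,v)=-\Pi(v\,\mathcal Lv)$ on polynomials, so it is regular. Write $\mathcal E_1(v,v)=\mathcal E(v,v)+\Pi(v^2)$. A Borel set is \emph{polar} if the stationary diffusion almost surely never visits it. A finite measure $\nu$ has \emph{finite energy} if $\nu(|v|)\le C\,\mathcal E_1(v,v)^{1/2}$ for some $C$ and all $v\in\mathcal F\cap C(\Omega)$.

We use two results from Fukushima, Oshima and Takeda (2011, Theorems 2.2.3, 2.2.4 and 4.2.1). A Borel set is polar if and only if it is null for all measures of finite energy. A finite measure charges no polar set if and only if it is a countable sum of measures of finite energy.

\begin{theorem}\label{polar}
In Models I and II, a law on $\Omega$ is attainable if and only if it charges no polar set. For a Borel set $\Gamma\subset\Omega$, consider the event that $N_h\to\infty$ and $\hat X_h$ converges to a point of $\Gamma$. If $\Gamma$ is polar, this event is null under every rule. Otherwise it has probability one under some Markov rule with $b>1/2$.
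\end{theorem}

\begin{proof}
We first show that a law $Q$ has finite energy if and only if
\begin{equation}\label{energy}
Q_n\ll\pi_n\text{ for all }n,\quad\text{and}\quad Q(V_0)=\sum_{n\ge1}\|q_n\|^2/c_n<\infty.
\end{equation}
For $v\in L^2(\Pi)$ define $v_n(S_n)=\E_\Pi[v(\omega)\mid S_n]$. If $v$ is a polynomial, Lemma \ref{ops}(b) shows that $-\langle v_m,Av_m\rangle\to\mathcal E(v,v)$. Lemma \ref{ops}(c), followed by approximation and Fatou's lemma, then gives
\begin{equation}\label{LP}
\sum_{n\ge1}\|Av_n\|^2/c_n\le\mathcal E(v,v),\qquad v\in\mathcal F.
\end{equation}

Assume \eqref{energy}. For a polynomial $v$,
\[
Q(v)-\Pi(v)=\sum_{n\ge1}\big(Q_n(v_n)-Q_{n-1}(v_{n-1})\big)=-\sum_{n\ge1}\langle q_n,Av_n\rangle/c_n .
\]
By \eqref{LP} and the Cauchy--Schwarz inequality, $|Q(v)|\le C\,\mathcal E_1(v,v)^{1/2}$. This bound extends to the domain of the Feller generator, for which the polynomials are a core. It then extends to $\mathcal F\cap C(\Omega)$, because resolvent approximations converge uniformly and do not increase $\mathcal E_1$. Applying it to $|v|$ shows that $Q$ has finite energy.

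Conversely, let $Q$ have finite energy. There is $w\in\mathcal F$ with $Q(v)=\mathcal E_1(w,v)$ for all polynomials $v$. Taking $v=B\varphi$ with $\varphi$ continuous on $E_n$ gives $Q_n(\varphi)=\langle w_n-Aw_n,\varphi\rangle$. So $q_n=w_n-Aw_n$, and \eqref{energy} follows from \eqref{LP}.

An attainable $Q$ satisfies \eqref{V}. Its conditional laws on the sets $\{j\le V_0<j+1\}$ satisfy \eqref{energy}, so $Q$ charges no polar set. Conversely, a law that charges no polar set is a countable mixture of laws satisfying \eqref{energy}. Each of these satisfies \eqref{V} and is attainable, and hence so is the mixture. The statements about $\Gamma$ now follow from Corollary \ref{cor}(a), since a nonpolar set is charged by a law of finite energy.
\end{proof}

Every statement that holds at all times for one of these diffusions is therefore a statement about all removal rules. For instance, the Fleming--Viot process above is purely atomic at all positive times (Ethier and Kurtz, 1993, Section 7). So in Model I the limit of a growing urn is almost surely discrete whenever it exists, however the removals are timed.

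\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{lemma}\label{kill}
If $Q$ satisfies Theorem \ref{main}(iii), then $V_0<\infty$, $Q$-a.e.
\end{lemma}

\begin{proof}
Fix $R>0$ and $m\ge1$. Let $f=(W_m\wedge R)/R$ on $E_m$, and $f_n=U^{m-n}f$ for $n\le m$. Then $0\le f_n\le1$ and $\pi_n(f_n)=f_0\le t_0/R$.

For integrable $g$ we have
\[
-\langle f,Ag\rangle=\frac{c_m}2\iint\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)\,T(x,dy)\,\pi_m(dx).
\]
Since $f$ is a nondecreasing $1$-Lipschitz function of $W_m/R$, Lemma \ref{ops}(c) and \eqref{Aq} give
\begin{equation}\label{small}
\sum_{n=1}^m\frac{\|Af_n\|^2}{c_n}=-\langle f,Af\rangle\le-\frac{\langle f,AW_m\rangle}R=\frac{\langle f,q_m-1\rangle}R\le\frac1R.
\end{equation}

Work under $\P_Q$, and put
\[
Z_n=\prod_{k\ge n}\big(1+q_k(S_k)/c_k\big)^{-1}.
\]
By assumption $Z_n\uparrow1$ almost surely, and $Z_{n+1}-Z_n=Z_nq_n(S_n)/c_n$. The variable $Z_n$ is a function of $S_n,S_{n+1},\dots$. Given these, $f_{n-1}(S_{n-1})$ has mean $f_n(S_n)+Af_n(S_n)/c_n$. Telescoping therefore gives
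\begin{equation}\label{tele}
\E[Z_{m+1}f(S_m)]=f_0\,\E Z_1+\sum_{n=1}^m\E[(Z_{n+1}-Z_n)f_n(S_n)]-\sum_{n=1}^m\frac{\E[Z_nAf_n(S_n)]}{c_n}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{small}, the last sum is bounded in absolute value by
\[
\bigg(\sum_{n=1}^m\E\frac{Z_nq_n(S_n)}{c_n}\bigg)^{1/2}\bigg(\sum_{n=1}^m\E\frac{(Af_n(S_n))^2}{c_n\,q_n(S_n)}\bigg)^{1/2}\le R^{-1/2}.
\]
For any $\ell$, the middle sum in \eqref{tele} is at most $\sum_{n<\ell}Q_n(f_n)+\E(1-Z_\ell)$. Moreover,
\[
Q_n(f_n)\le t_0R^{-1/2}+Q_n(q_n>R^{1/2}).
\]
None of these bounds depends on $m$. Since $\liminf_mW_m(S_m)\ge V_0(\omega)$, Fatou's lemma in \eqref{tele} gives
\[
Q(V_0=\infty)\le\frac{t_0}R+\sum_{n<\ell}\Big(t_0R^{-1/2}+Q_n(q_n>R^{1/2})\Big)+\E(1-Z_\ell)+R^{-1/2}.
\]
Let $R\to\infty$, and then $\ell\to\infty$.
\end{proof}

\begin{lemma}\label{maxp}
Suppose that $Q_k\ll\pi_k$ for all $k$, and that $V_n\le\varepsilon<\infty$, $Q$-a.e. Then $V_n\le\varepsilon$, $\Pi$-a.e.
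\end{lemma}

\begin{proof}
For $m>n$ let $G_m=\sum_{n<k\le m}q_k^{(m)}/c_k$. By \eqref{Aq}, $AG_m=q_n^{(m)}-q_m$. Fix $\varepsilon'>\varepsilon$ and let $F=\{G_m>\varepsilon'\}$. Since $T$ is Markov and preserves $\pi_m$,
\[
\langle\ind_F,T(G_m-\varepsilon')\rangle\le\pi_m\big((G_m-\varepsilon')^+\big)=\langle\ind_F,G_m-\varepsilon'\rangle.
\]
Thus $\langle\ind_F,AG_m\rangle\le0$, which reads
\begin{equation}\label{hopf}
\E_\Pi\big[q_n^{(m)}(S_m);\,G_m(S_m)>\varepsilon'\big]\le\P_Q\big(G_m(S_m)>\varepsilon'\big).
\end{equation}
Under $\P_Q$, each term of $G_m(S_m)$ converges in $L^1$. The means of these terms do not depend on $m$, and they sum over $k>n$ to $Q(V_n)<\infty$. Hence $G_m(S_m)\to V_n(\omega)$ in $L^1(\P_Q)$, and the right side of \eqref{hopf} tends to zero. Fatou's lemma on the left side gives $\Pi(Bq_n;\,V_n>\varepsilon')=0$.

It remains to see that $Bq_n>0$, $\Pi$-a.e. In Model II there are almost surely infinitely many positive frequencies, so every partition of $n$ has positive probability given $\omega$. In Model I write $\omega=\sum_ip_i\delta_{\xi_i}$, with all $p_i>0$ and the $\xi_i$ independent with law $P_0$ (Sethuraman, 1994). Then $Bq_n(\omega)>0$ if and only if $q_n(\xi_{i_1},\dots,\xi_{i_n})>0$ for some indices. This event is invariant under permutations of $(\xi_i)$, and it has positive probability because $\Pi(Bq_n)=1$. By the Hewitt--Savage law it has probability one.
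\end{proof}

\begin{proposition}\label{steer}
In Model II with $\sigma=0$, let $a>0$ and $\gamma:=I(a)<1$. There is a rule under which $N_h\to\infty$ and $K_h/\log N_h\to a$ almost surely.
\end{proposition}

\begin{proof}
\emph{The rule.} Let $Q=\mathrm{PD}(0,a)$, with $q_n$ and $z$ as in \eqref{qE}. Under $\P_Q$ the increments of $K(S_n)$ are independent Bernoulli variables with means $a/(a+n-1)$. Let
\[
F_n=\{x\in E_n:|K(x)-a\log n|\le R(1+\log n)^{2/3}\}.
\]
By Kolmogorov's strong law, $p=\P_Q(S_n\in F_n\text{ for all }n\ge1)$ is positive for large $R$. Fix such an $R$, and define $r_0=1$ and
\[
r_n(x)=p^{-1}q_n(x)\,\P_Q(S_j\in F_j\text{ for all }j\ge n\mid S_n=x),\qquad C_n=\max_{E_n}r_n.
\]
Under $\P_Q$, the sequence $(S_n)$ is a Markov chain with transitions $U(x,y)q_n(y)/q_{n-1}(x)$. Hence $r_{n-1}\le Ur_n$. As $r_n$ vanishes outside $F_n$, \eqref{qE} gives $C_n\le n^{\gamma+o(1)}$.

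The rule proceeds in stages, and stage $n$ starts at size $n-1$. Add an item, and test the resulting state $x$: with probability $r_n(x)/C_n$ the stage ends. Otherwise remove an item and repeat.

Suppose that stage $n$ starts with a density $\rho\le r_{n-1}$. The occupation density of the tested states is the minimal nonnegative solution $v$ of
\[
v=D\rho+T\big((1-r_n/C_n)v\big).
\]
Since $D\rho\le Tr_n$, the constant $C_n$ is a supersolution, so $v\le C_n$. The stage therefore has finite mean length and ends with a density at most $r_n$. By induction this holds for all $n$. The states from which the additions of stage $n$ are made have occupation density at most $r_{n-1}+U(C_n-r_n)\le C_n$.

\medskip\noindent
\emph{Blocks seen by a subsample.} Fix $\delta\in(0,1)$. Choose $\varepsilon\in(0,\delta)$ with $(e^{4/\delta}-1)\lambda\varepsilon<1/2$. Then choose $\eta\in(0,\delta)$ with $\eta|\log z|<\varepsilon(1-\gamma)$. Let $n$ be a large power of two, put $k=\lceil n^{1-\varepsilon}\rceil$, and consider the stages $n+1,\dots,2n$. During these stages $n\le N_h\le2n$.

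Let $\varphi$ be the indicator of $\{|K-a\log k|>\eta\log k\}$ on $E_k$, and set $Y_h=\varphi^{(N_h)}(X_h)$. The quantity $\pi_k(|T\varphi-\varphi|)$ is at most the probability that $\varphi$ differs on two conditionally independent extensions of a sample with law $\pi_{k-1}$. For this to happen, one extension must create a block, which has conditional probability $O(1/k)$. The sample must also satisfy $|K-a\log k|\le\eta\log k+1$. On that set $q_{k-1}\ge k^{\gamma-\eta|\log z|-o(1)}$, so Markov's inequality gives
\[
\pi_k(|A\varphi|)\le k^{1-\gamma+\eta|\log z|+o(1)}.
\]
The process $Y$ has no drift at removals, and its drift at additions is given by \eqref{upstep}. Its expected total absolute drift over these stages is thus at most
\[
\pi_k(|A\varphi|)\sum_{i=n+1}^{2n}\frac{C_i}{c_i}\le n^{-\varepsilon(1-\gamma)+\eta|\log z|+o(1)}.
\]
At the end of stage $2n$, the mean of $Y$ is at most $\langle r_{2n},\varphi^{(2n)}\rangle\le Q_k(\varphi)/p$. By Chernoff's inequality this is bounded by a negative power of $n$. By optional stopping, the probability that $Y$ reaches $1/2$ during these stages is at most twice the sum of the last two bounds. This is summable over powers of two.

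\medskip\noindent
\emph{Blocks missed by the subsample.} For $n\le i\le2n$ and large $n$, Chernoff's inequality gives
\[
\P_\Pi\big(K(S_i)-K(S_k)>\delta\log n\big)\le n^{-4}\exp\Big\{(e^{4/\delta}-1)\sum_{k\le j<2n}\frac\lambda{\lambda+j}\Big\}\le n^{-3}.
\]
Call $x\in E_i$ exceptional if a uniform subsample of size $k$ misses more than $\delta\log n$ of its blocks with probability at least $1/2$. The exceptional states have $\pi_i$-measure at most $2n^{-3}$. The expected number of visits to them during these stages is at most $4n^{-3}\sum_{i=n+1}^{2n}C_i=O(1/n)$. This is again summable over powers of two.

By the Borel--Cantelli lemma, almost surely for all large powers of two $n$, every state visited in these stages has $Y_h<1/2$ and is not exceptional. Such a state has a subsample of size $k$ on which $\varphi=0$ and which misses at most $\delta\log n$ blocks. Hence $|K_h-a\log k|\le(\eta+\delta)\log n$, and
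\[
\limsup_h|K_h/\log N_h-a|\le(a+2)\delta .
\]
The rule does not depend on $\delta$, so letting $\delta\to0$ completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albeverio, S. and Ma, Z.-M. (1992). Additive functionals, nowhere Radon and Kato class smooth measures associated with Dirichlet forms. \emph{Osaka J. Math.} 29, 247--265.

Baras, P. and Pierre, M. (1984). Probl\`emes paraboliques semi-lin\'eaires avec donn\'ees mesures. \emph{Applicable Anal.} 18, 111--149.

Baxter, J.R. and Chacon, R.V. (1976). Stopping times for recurrent Markov processes. \emph{Illinois J. Math.} 20, 467--475.

Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1, 353--355.

Caron, F., Davy, M. and Doucet, A. (2007). Generalized P\'olya urn for time-varying Dirichlet process mixtures. \emph{Proc. 23rd Conference on Uncertainty in Artificial Intelligence}.

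De Blasi, P., Ruggiero, M. and Walker, S.G. (2015). Birth-and-death P\'olya urns and stationary random partitions. arXiv:1509.07601.

Ethier, S.N. and Kurtz, T.G. (1981). The infinitely-many-neutral-alleles diffusion model. \emph{Adv. Appl. Probab.} 13, 429--452.

Ethier, S.N. and Kurtz, T.G. (1993). Fleming--Viot processes in population genetics. \emph{SIAM J. Control Optim.} 31, 345--386.

Ewens, W.J. (1972). The sampling theory of selectively neutral alleles. \emph{Theor. Popul. Biol.} 3, 87--112.

F\'eray, V. and Rivera-Lopez, K. (2025). Up-down chains and scaling limits: application to permuton- and graphon-valued diffusions. arXiv:2512.20338.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.

Fulman, J. (2009). Commutation relations and Markov chains. \emph{Probab. Theory Related Fields} 144, 99--136.

Giordano, M., De Blasi, P. and Ruggiero, M. (2020). A reversible allelic partition process and Pitman sampling formula. arXiv:1905.05154.

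Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} 138, 5674--5685.

Kammerer, E., Kortchemski, I. and S\'enizergues, D. (2025). The height of the infection tree. arXiv:2504.03526.

Karlin, S. and McGregor, J. (1967). The number of mutant forms maintained in a population. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4, 415--438.

Kingman, J.F.C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} 18, 374--380.

Korwar, R.M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.

Lov\'asz, L. and Winkler, P. (1995). Efficient stopping rules for Markov chains. \emph{Proc. 27th ACM Symposium on Theory of Computing}, 76--82.

Petrov, L. (2009). Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. \emph{Funct. Anal. Appl.} 43, 279--296.

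Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. \emph{Probab. Theory Related Fields} 102, 145--158.

Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer.

Rost, H. (1971). The stopping distributions of a Markov process. \emph{Invent. Math.} 14, 1--16.

Schmuland, B. (1991). A result on the infinitely many neutral alleles diffusion model. \emph{J. Appl. Probab.} 28, 253--267.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4, 639--650.
}

\end{document}
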